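\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Problem}{Problem}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newtheorem{Example}{Example}
\newtheorem{Definition}{Definition}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{Memory Is Necessary and Sufficient for Fixed-Time Min-Max Optimization with Unknown Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Known fixed-time saddle-point dynamics for functions satisfying the two-sided Polyak-{\L}ojasiewicz (PL) inequality rely on a global bound on the mixed derivative. This study asks whether measuring derivatives at the current point can replace that bound. It is shown that it cannot. If each player has at least four variables, then no feedback of the first $k$ derivatives of the objective, subject to mild regularity, converges on all smooth two-sided PL functions. This holds for every $k$, even if the PL modulus is known and only asymptotic convergence is required. In contrast, a first-order system with one scalar memory state reaches a saddle point within any user-defined time, without knowledge of the coupling or of the PL modulus.
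\end{abstract}

\section{Introduction}
We consider dynamical systems for solving
\begin{equation}\label{eq:P}
\min_{x\in\R^n}\max_{y\in\R^m}F(x,y),
\end{equation}
where convexity and concavity are replaced by the two-sided PL inequality of \cite{yang}. In \cite{garg}, the authors normalize the saddle-point dynamics (SPD) $\dot x=-\nabla_xF$, $\dot y=\nabla_yF$ and prove convergence in fixed time. They need no global smoothness constant. Instead, they require $\|\nabla_{x,y}F\|\le c<\mu/2$, where $\mu$ is the PL modulus. Larger values of the coupling $c$ can be handled by making one player faster \cite{yang,doan} or by tracking approximate best responses \cite{rankawat}, but these methods are tuned using a bound on $c$.

Some tuning is unavoidable for the SPD. In \cite{mourrat}, the author constructs a two-sided PL function on which it has periodic orbits. In \cite{ha}, descent-ascent with too small a fixed timescale ratio is shown to fail on nonconvex-PL problems. However, the mixed derivative can be measured. A dynamics could read $\nabla_{x,y}F$ at the current point and set its timescale ratio accordingly. It could also add second-order corrections \cite{mescheder,balduzzi,schafer,wang}, or consult higher derivatives to decide how far those corrections can be trusted. Does some design of this kind make the global bound unnecessary?

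Our main result, Theorem~\ref{thm:no}, is that none does, whatever the order of the derivatives used. To the best of our knowledge, the earlier negative results under PL assumptions concern particular descent-ascent schemes. Impossibility results for other classes of games have different sources: the absence of a desirable equilibrium \cite{letcher}, the topology of a degenerate equilibrium set \cite{milionis}, or a restriction to uncoupled \cite{hart} or symmetric \cite{anagnostides} play. Here the players may cooperate fully and act asymmetrically, and each individual problem is solved by some first-order feedback.

Theorem~\ref{thm:yes} shows that one scalar of memory removes the obstruction. Its short proof combines known ideas: the Lyapunov function of \cite{yang,doan}, a timescale ratio that changes online as in \cite{tiada}, and a prescribed-time gain as in \cite{song}. The two theorems parallel the situation for nonholonomic systems, where continuous static feedback can fail \cite{brockett} although time-varying feedback succeeds \cite{coron}.

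\section{Problem Formulation and Preliminaries}
\noindent\textbf{Notation}: We write $z=(x,y)$ and $N=n+m$. The closed ball of radius $r$ about the origin is $B_r$. A vector $\ell=(p,q)\in\R^n\times\R^m$ has \emph{blocks} $p$ and $q$, and $\beta(\ell)=\min\{\|p\|,\|q\|\}$. The $k$-jet of $F$ is
\[
J^kF(z)=(\nabla F(z),\nabla^2F(z),\dots,\nabla^kF(z)).
\]
The gradient entry of a jet $j$ is denoted by $j^1$, and $j$ is \emph{regular} if $\beta(j^1)>0$. Smooth means $C^\infty$.

\begin{Definition}[\cite{yang}]
A function $F$ satisfies the two-sided PL inequality with modulus $\mu>0$ if, for all $(x,y)$,
\begin{align*}
\|\nabla_xF(x,y)\|^2&\ge2\mu\big(F(x,y)-\min_{x'}F(x',y)\big),\\
\|\nabla_yF(x,y)\|^2&\ge2\mu\big(\max_{y'}F(x,y')-F(x,y)\big).
\end{align*}
\end{Definition}

Every critical point of such a function is a global saddle point. We use the hypothesis of \cite{garg} without its smallness condition.

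\begin{Assumption}\label{as}
The function $F$ has a locally Lipschitz gradient and satisfies the two-sided PL inequality with some modulus $\mu>0$. For some $c<\infty$, all maps $\nabla_xF(x,\cdot)$ and $\nabla_yF(\cdot,y)$ are $c$-Lipschitz.
\end{Assumption}

\begin{Example}[\textbf{Robust least squares}]\label{ex}
Let $F=\|Ax-y\|^2-\lambda\|y-y_0\|^2$ with $A\ne0$ and $\lambda>1$. The best constants in Assumption~\ref{as} are $c=2\|A\|$ and $\mu=2\min\{\sigma^2,\lambda-1\}$, where $\sigma$ is the least positive singular value of $A$. The condition $c<\mu/2$ forces $\|A\|>2$ and then $\lambda>5$. For $\lambda\le5$ it fails for every such $A$.
\end{Example}

\begin{Problem}\label{prob}
Given $T>0$, find one dynamical system, driven by derivatives of $F$ at the current point and not depending on $c$, that reaches a saddle point of \eqref{eq:P} within time $T$ for every initial point and every $F$ satisfying Assumption~\ref{as}.
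\end{Problem}

\begin{Definition}\label{def:mem}
A \emph{memoryless dynamics of order $k$} is a system
\begin{equation}\label{eq:G}
\dot z=X_F(z):=G(J^kF(z)),
\end{equation}
where $G$ is continuous on $\{j:j^1\ne0\}$ and locally Lipschitz on the set of regular jets. Solutions stop on reaching a critical point. The dynamics \emph{solves} $F$ if, from every initial point, some solution converges to a saddle point in finite or infinite time.
\end{Definition}

Thus the state is $z$ alone, and the law does not depend on the choice of origin or on an additive constant in $F$.

A \emph{model quadratic} is a function
\[
Q(x,y)=\tfrac\kappa2\big(\|x-x^*\|^2-\|y-y^*\|^2\big)+\text{const},\qquad\kappa>0.
\]
Let $\mathcal F_\mu$ be the set of smooth functions that satisfy the two-sided PL inequality with modulus $\mu$, have a unique saddle point, and equal a model quadratic outside some ball. They have bounded Hessians, so they satisfy Assumption~\ref{as}. The next two lemmas produce such functions.

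\begin{Lemma}\label{lem:PL}
Let $Q$ be a model quadratic, and let $B$ be a closed ball on which both blocks of $\nabla Q$ have norm in $(0,P]$. Suppose that $F$ is smooth, that $F=Q$ outside $B$, and that $\beta(\nabla F)\ge\gamma>0$ on $B$. Then $F\in\mathcal F_\mu$ with $\mu=\kappa\gamma^2/P^2$.
\end{Lemma}

\begin{Lemma}\label{lem:ext}
Let $n,m\ge4$ and $0<\gamma\le1$. Let $\Gamma\subset B_r$ be a simple closed $C^1$ curve with nonzero velocity. Let $f$ be smooth near $\Gamma$, with $|f|\le r$ and $\beta(\nabla f)>\gamma$ on $\Gamma$. Then some $F\in\mathcal F_\mu$, with $\mu=\gamma^2/(676\,r)$, equals $f$ near $\Gamma$.
\end{Lemma}
\noindent Both lemmas are proved in Appendix~\ref{app:lem}.

\section{Main Results}
We first solve Problem~\ref{prob} with a memory state $\theta\ge1$. Consider
\begin{equation}\label{eq:dyn}
\begin{bmatrix}\dot x\\ \dot y\end{bmatrix}
=\frac{\theta^2/T}{\|\nabla F\|+\|\nabla F\|^{1/2}}
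\begin{bmatrix}-\nabla_xF\\ \theta\,\nabla_yF\end{bmatrix},
\qquad \dot\theta=\frac{\theta^2}{T},
\end{equation}
with all three derivatives set to zero where $\nabla F=0$.

\begin{Theorem}\label{thm:yes}
Let $F$ satisfy Assumption~\ref{as}. For every $z(0)$ and every $\theta(0)\ge1$, the solution of \eqref{eq:dyn} is bounded and reaches a saddle point of $F$ before time $T$.
\end{Theorem}
\begin{proof}
Put $\Phi(x)=\max_yF(x,y)$, $p=\nabla_xF$, $q=\nabla_yF$ and $\rho=c/\mu$. If $\bar y$ maximizes $F(x,\cdot)$, the PL inequality at $(x',\bar y)$ gives
\[
0\le\Phi(x')-F(x',\bar y)\le\frac{c^2}{2\mu}\|x'-x\|^2.
\]
Hence $\Phi$ is differentiable, and $\nabla\Phi(x)=\nabla_xF(x,\bar y)$. By the PL error bound (\cite{karimi}, \cite[Lemma~2]{garg}), some maximizer satisfies $\|y-\bar y\|\le\|q\|/\mu$. Therefore $\|\nabla\Phi-p\|\le\rho\|q\|$.

Let $V=(\Phi-F)+(\Phi-\inf\Phi)$. Since $\inf\Phi\ge\min_{x'}F(x',y)$,
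\[
0\le V\le2(\Phi-F)+\big(F-\min_{x'}F(x',y)\big)\le\frac{\|\nabla F\|^2}{\mu}.
\]
Moreover, $V=0$ implies $q=0$ and $p=\nabla\Phi=0$. For $\theta\ge1+2\rho^2$, the derivative of $V$ along $(-p,\theta q)$ is
\begin{align}
&-\|p\|^2-2(\nabla\Phi-p)^\intercal p-\theta\|q\|^2\nonumber\\
&\quad\le-\tfrac12\|p\|^2-(\theta-2\rho^2)\|q\|^2\le-\tfrac12\|\nabla F\|^2.\label{eq:V}
\end{align}

Suppose that no critical point is reached before $T'=T/\theta(0)\le T$. Then $\theta(t)=T/(T'-t)$, and the solution exists on $[0,T')$ because $\|\dot z\|\le\theta^3/T$. Once $\theta\ge1+2\rho^2$, inequality \eqref{eq:V} and $\|\nabla F\|^2\ge\mu V$ yield
\[
\big((\mu V)^{-1/2}+(\mu V)^{-3/4}\big)\dot V\le-\dot\theta/2.
\]
From then on, $\frac2\mu(\mu V)^{1/2}+\frac4\mu(\mu V)^{1/4}+\frac\theta2$ is nonincreasing, which contradicts $\theta\to\infty$. So a critical point is reached before $T'$, and the whole state is constant afterwards.
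\end{proof}

\begin{Remark}\label{rem:known}
If an upper bound $\rho$ on $c/\mu$ is known, no memory is needed. Fix $\theta=1+2\rho^2$ and, in the manner of \cite{garg}, multiply $(-p,\theta q)$ by $\|\nabla F\|^{-1/2}+\|\nabla F\|^{1/2}$. Then \eqref{eq:V} gives
\[
\dot V\le-\tfrac12(\mu V)^{3/4}-\tfrac12(\mu V)^{5/4}.
\]
Integrating as in \cite{polyakov} bounds the settling time by $16/\mu$.
\end{Remark}

Each bound on the coupling therefore admits a memoryless law. Our main result is that no single law serves for all bounds.

\begin{Theorem}\label{thm:no}
Let $n,m\ge4$, $k\ge1$ and $\mu>0$. No memoryless dynamics of order $k$ solves every $F\in\mathcal F_\mu$. More precisely, suppose that \eqref{eq:G} solves $Q^\circ=\frac\mu2(\|x\|^2-\|y\|^2)$. Then for some $F\in\mathcal F_\mu$ it has a solution that remains, for all $t\ge0$, in a compact set on which neither $\nabla_xF$ nor $\nabla_yF$ vanishes.
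\end{Theorem}
\noindent The proof is in Appendix~\ref{app:main}.

Since nothing is known about how $G$ reacts to rapidly changing derivatives, the proof uses the assumed success of $G$ to steer it. A successful law must escape from every small modification of $F$ that preserves the PL inequality. Such modifications therefore let us change the jet that the law sees while the state barely moves. A successful law must also be able both to raise and to lower $F$. Together, these facts allow pieces of trajectories to be joined into a loop along which both $z$ and the value of $F$ return to their starting values. We then remove the self-intersections, so that the pieces belong to one function.

\begin{Remark}
Continuity of $G$ at nonregular jets is used only in Step~1 of the proof, to extend an inequality across a null set for $Q^\circ$. Filippov solutions of a locally bounded field satisfy the same inequality. Hence the theorem also covers locally bounded laws that slide on $\{\nabla_xF=0\}$ or $\{\nabla_yF=0\}$ and are locally Lipschitz on regular jets.
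\end{Remark}

\section{Case Studies}
The first case is the fixed-time SPD of \cite{garg}, which is memoryless of order one. So is every variant in which each player follows its own partial gradient at a speed given by a sum of positive powers of its norm. By Theorem~\ref{thm:no}, no choice of gains or exponents removes the need for a coupling bound.

The second case replaces the constant in Remark~\ref{rem:known} by its measured value:
\[
\dot x=-\nabla_xF,\qquad
\dot y=\Big(1+\frac{2\|\nabla_{x,y}F(x,y)\|^2}{\mu^2}\Big)\nabla_yF.
\]
By \eqref{eq:V}, $V$ decays exponentially whenever the mixed derivative is constant, as in Example~\ref{ex}. Nevertheless, this law has a trapped trajectory for some $F\in\mathcal F_\mu$. Making the gain a locally Lipschitz function of higher derivatives does not repair it.

The third case consists of the flows associated with consensus optimization \cite{mescheder}, symplectic gradient adjustment \cite{balduzzi} and competitive gradient descent \cite{schafer}, with fixed coefficients. They are memoryless of order two. So are Newton and follow-the-ridge \cite{wang} flows, once their matrix inverses are regularized in any locally Lipschitz way. Each of them fails on some member of $\mathcal F_\mu$.

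\section{Conclusions}
Under the two-sided PL inequality, derivatives at the current point cannot substitute for a global bound on the coupling, whereas one scalar of memory gives convergence within any prescribed time. Theorem~\ref{thm:no} rules out convergence from every initial point, which is what fixed-time convergence demands. It does not decide convergence from almost every initial point. Dimensions below four, and laws that also depend on $z$ or on $F(z)$, remain open as well.

\appendices

\section{Proofs of Lemmas \ref{lem:PL} and \ref{lem:ext}}\label{app:lem}
\begin{proof}[Proof of Lemma \ref{lem:PL}]
Fix $y$. The function $F(\cdot,y)$ is coercive and its only critical point is $x^*$, so its minimum is $Q(x^*,y)$. Outside $B$, the PL inequality in $x$ therefore holds with modulus $\kappa$. Here $\kappa\ge\mu$, since comparing gradients on $\partial B$ gives $\gamma\le P$.

On the slice $\{x:(x,y)\in B\}$ there is no critical point, so $F(\cdot,y)$ attains its maximum over the slice on the boundary, where $F=Q$. Throughout the slice,
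\[
F(x,y)-Q(x^*,y)\le\frac{P^2}{2\kappa}=\frac{\gamma^2}{2\mu}\le\frac{\|\nabla_xF\|^2}{2\mu}.
\]
The argument in $y$ is the same, and $(x^*,y^*)$ is the only critical point of $F$.
\end{proof}

For $\varepsilon>0$, fix a smooth $\chi_\varepsilon:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[1,\infty)$, and satisfies
\begin{equation}\label{eq:chi}
|t\chi_\varepsilon'(t)|\le\varepsilon .
\end{equation}
It exists because $\int_0^1dt/t=\infty$. Interpolation by such cutoffs is the device behind Gromov's local flexibility lemma; see \cite{bar}.

\begin{proof}[Proof of Lemma \ref{lem:ext}]
The rescaling $F\mapsto rF(\cdot/r)$ preserves the values of the gradient and divides the PL modulus by $r$. So assume $r=1$, and parametrize $\Gamma$ by $z(t)=(x(t),y(t))$.

\emph{Matching the values.} The sets $\{a(x(t)-x(t'))\}$ and $\{a\dot x(t)\}$, with $a\in\R$, are null in $\R^n$. Indeed, the first is a $C^1$ image of a three-dimensional set and $n\ge4$. For the second we may assume, after an arbitrarily small $C^1$ adjustment described next, that the curve is smooth.

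To make this adjustment without moving $\Gamma$, choose a $C^1$ diffeomorphism $D$ of $\R^N$, as $C^1$-close to the identity as we please, such that $D(\Gamma)$ is a smooth curve. It is obtained by approximating the embedding by a smooth one and extending the difference through finitely many fixed charts and a partition of unity. Apply the preceding observation to $D(\Gamma)$, in both blocks. We obtain unit vectors $u\in\R^n$ and $w\in\R^m$ that are parallel to no nonzero corresponding block of a secant or tangent of $D(\Gamma)$. Let $\pi$ be the orthogonal projection with kernel spanned by $(u,0)$ and $(0,w)$. Then $\pi\circ D$ is a $C^1$ embedding of $\Gamma$.

Put $Q=\frac12\|x+16u\|^2-\frac12\|y+16w\|^2$. Since $|f-Q|<25$ on $\Gamma$, we may assume $|f-Q\circ D|<26$ there. So there is a $C^1$ function $h$ with $|h|\le32$ and $h\circ\pi\circ D=f-Q\circ D$ on $\Gamma$. Choose a smooth $\psi$, equal to $1$ on $B_{3/2}$ and supported in the interior of $B_{10}$, with $\|\nabla\psi\|\le1/8$. On $B_{10}$, the function
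\[
\tilde F=Q+\psi\cdot(h\circ\pi)
\]
has derivative at least $16-10-4=2$ along $(u,0)$ and at most $-2$ along $(0,w)$.

The directions $u,w$ depend on $D$, so these bounds need not pass to $\tilde F\circ D$. They do give the conclusion directly, with $D$ the identity, whenever the velocity $\dot z$ is Lipschitz, because $\{a\dot x(t)\}$ is then a locally Lipschitz image of a two-dimensional set. \emph{We therefore prove the lemma, and use it, only for curves with Lipschitz velocity.} The curve built in Appendix~\ref{app:main} has this property. With $D$ the identity, $F_0:=\tilde F$ is a $C^1$ function with $F_0=f$ on $\Gamma$ and $\beta(\nabla F_0)\ge2>\gamma$ on $B_{10}$.

\emph{Connecting the gradients.} Linearly dependent triples in $\R^n$ have codimension $n-2\ge2$. Hence the loop $(\dot x,\nabla_xf,\nabla_xF_0)$ can be uniformly approximated by a loop of independent triples. Their orthogonal complements form an orientable, hence trivial, bundle of rank $n-3\ge1$ over the circle. Take a unit section $\nu_x$, and construct $\nu_y$ in the same way.

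Subtract from $(\nu_x,\nu_y)$ its component along $\dot z$, which is arbitrarily small. The result is a continuous field $\nu\perp\dot z$ with $\beta(\nu)\ge1/2$, whose blocks are as nearly orthogonal as we wish to those of $\nabla f$ and $\nabla F_0$. In particular, we can arrange that
\[
\beta(\nabla f+a\nu)>\gamma,\qquad\beta(\nabla F_0+a\nu)>\gamma
\]
on $\Gamma$ for all $a\ge0$. For large $a$, we then have $\beta>\gamma$ along the whole polygonal path
\[
\nabla F_0\;\to\;\nabla F_0+a\nu\;\to\;\nabla f+a\nu\;\to\;\nabla f .
\]
Since $\nu(z)^\intercal(z'-z)=o(\|z'-z\|)$ uniformly for $z,z'\in\Gamma$, Whitney's extension theorem \cite{whitney} gives a $C^1$ function $\phi$ with $\phi=0$ and $\nabla\phi=\nu$ on $\Gamma$. The vertices of the path are thus the gradients of $F_0$, $F_0+a\phi$, $f+a\phi$ and $f$. These four functions agree on $\Gamma$.

\emph{Gluing.} Let $\varrho$ be a regularized distance to $\Gamma$: it is smooth off $\Gamma$, is comparable to the distance, and has bounded gradient \cite[Ch.~VI]{stein}. For two consecutive functions $g,\tilde g$ of the four, consider
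\[
g+\chi_\varepsilon(\varrho/s)(\tilde g-g).
\]
It equals $\tilde g$ near $\Gamma$ and $g$ where $\varrho\ge s$. Since $\tilde g-g=O(\varrho)$, \eqref{eq:chi} places its gradient within $O(\varepsilon)$ of the segment $[\nabla g,\nabla\tilde g]$. So $\beta>\gamma$ is preserved when $\varepsilon$ and $s$ are small.

Perform this operation three times, on nested neighborhoods of $\Gamma$. The resulting $C^1$ function equals $f$ near $\Gamma$, equals $Q$ outside a compact subset of the interior of $B_{10}$, and has $\beta>\gamma$ on $B_{10}$. Mollifying away from $\Gamma$ and $\partial B_{10}$ preserves these properties. Lemma~\ref{lem:PL} now applies with $\kappa=1$ and $P=26$.
\end{proof}

\section{Proof of Theorem \ref{thm:no}}\label{app:main}
The first assertion follows from the second, because $Q^\circ\in\mathcal F_\mu$ and solutions are unique where $\beta(\nabla F)>0$. Suppose that \eqref{eq:G} solves $Q^\circ$ but that no trapped solution exists. Then the following escape property holds.
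\begin{itemize}
\item[(E)] If $F\in\mathcal F_\mu$ and $\beta(\nabla F)>0$ on a compact set $C$, then every orbit of $X_F$ through $C$ leaves $C$ in both time directions.
\end{itemize}
For backward time, note that the $\alpha$-limit set of an orbit remaining in $C$ would contain a trapped forward orbit. In particular, $X_F$ has no zeros and no periodic orbits in $C$. We will construct a periodic orbit that contradicts (E).

\subsection*{Step 1: Available directions}
For a jet $j$ with $j^1\ne0$, let
\[
v(j)=\big(G(j),\,(j^1)^\intercal G(j)\big)\in\R^{N+1}.
\]
This is the velocity of $(z,F(z))$. We claim that $0$ is interior to the convex hull of $\{v(j):j\text{ regular}\}$.

Otherwise, some $(\lambda,\lambda_0)\ne0$ has a nonnegative inner product with all these vectors and, by continuity, with every $v(j)$. Then $\lambda^\intercal z+\lambda_0Q^\circ(z)$ is nondecreasing along solutions for $Q^\circ$. From each point some solution tends to $0$, so this function is nonpositive everywhere. That forces $\lambda=0$ and, as $Q^\circ$ is indefinite, $\lambda_0=0$. The claim follows.

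Fix regular jets $j_1,\dots,j_M$ such that $0$ is interior to the convex hull of the vectors $v_i=v(j_i)$. Write $\ell_i=j_i^1$.

\subsection*{Step 2: Patches and excursions}
Choose $\ell_0$ such that each of its blocks is linearly independent of the corresponding block of each $\ell_i$. There is then $\gamma\in(0,1]$ with $\beta\ge3\gamma$ on all segments $[\ell_0,\ell_i]$. Let $j_0=(\ell_0,0,\dots,0)$ and
\[
P=1+\max_{0\le i\le M}\|\ell_i\|,\qquad
\kappa=\frac{\mu P^2}{\gamma^2},\qquad
\varepsilon=\frac{\gamma}{2P}.
\]
For $0\le i\le M$, let $Q_i=\ell_i^\intercal z+\frac\kappa2(\|x\|^2-\|y\|^2)$. The polynomial of degree at most $k$ with value $0$ and jet $j_i$ at the origin differs from $Q_i$ by $O(\|z\|^2)$. Cutting off this difference gives a smooth $f_i$ that equals the polynomial on $B_\delta$ and $Q_i$ outside $B_{2\delta}$. Fix $\delta$ so small that $\nabla f_i$ and $\nabla Q_i$ are at distance less than $\gamma$ from $\ell_i$ on $B_{2\delta}$. By Lemma~\ref{lem:PL}, $f_i\in\mathcal F_\mu$. By (E), $e_i:=G(j_i)\ne0$.

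Let $g,h$ be $f_0,f_i$ in either order, with constants added so that $g(b)=h(b)$. To \emph{patch $h$ into $g$ at $b$ with radius $s$} is to form
\[
g+\chi_\varepsilon(\|z-b\|/s)(h-g).
\]
We always keep the patched ball inside $B_\delta$. There $|h-g|\le2P\|z-b\|$, so by \eqref{eq:chi} the new gradient is at distance less than $2\gamma$ from $[\ell_0,\ell_i]$. After one patch, or several disjoint ones, we thus have $\beta>\gamma$ on $B_{2\delta}$. Lemma~\ref{lem:PL} shows that the patched function is in $\mathcal F_\mu$, and (E) applies to it with $C=B_\delta$.

An \emph{excursion} consists of a $C^1$ curve $z(t)$ with $\dot z\ne0$, times $t_0<\dots<t_L$, and smooth functions $g_1,\dots,g_L$, such that:
\begin{enumerate}
\item $\dot z=X_{g_l}(z)$ and $\beta(\nabla g_l(z))>\gamma$ on $[t_{l-1},t_l]$;
\item $g_l=g_{l+1}$ near $z(t_l)$ for $0<l<L$;
\item $\nabla g_1\equiv\ell_0$ near $z(t_0)$, and $\nabla g_L\equiv\ell_0$ near $z(t_L)$.
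\end{enumerate}
Its velocity is Lipschitz, since each $X_{g_l}$ is locally Lipschitz along it. Its \emph{lift} is the curve $(z(t),g_l(z(t)))$ in $\R^{N+1}$. Its \emph{size} is the diameter of the lift, and its \emph{displacement} is the final point of the lift minus the initial point. It is \emph{simple} if $z(\cdot)$ is injective. It is \emph{boxed} if the height $e_0^\intercal z/\|e_0\|$ attains its minimum only at $t_0$ and its maximum only at $t_L$.

Every excursion begins and ends with a straight segment of velocity $e_0$. Translating the functions and adding a constant to them translates the lift by any desired vector. Excursions can therefore be concatenated, and their displacements add. A concatenation of simple boxed excursions is simple and boxed.

\subsection*{Step 3: Excursions that transport}
\begin{Lemma}\label{lem:A}
For $1\le i\le M$ and all small $\tau>0$, there is a simple excursion $A_i$ of size $O(\tau)$ with displacement $d_i=\tau v_i+O(\tau^2)$.
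\end{Lemma}
\begin{proof}
Let $H$ be the hyperplane through $\tau e_i/2$ orthogonal to $e_i$. Let $\Delta$ be the closed disc parallel to $H$ with center $\tau e_i$ and radius $\tau^{3/2}$. For $b\in\Delta$, form $g_b$ by patching $f_0$, with the appropriate constants, into $f_i$ at $0$ and at $b$, both with radius $\tau^2$. In the ball $B_{2\tau\|e_i\|}$, the field $X_{g_b}$ equals $e_i+O(\tau)$ outside the two patches.

By (E), the forward orbit of $0$ leaves this ball. Until it meets $H$, it is either in the first patch or has moved with velocity $e_i+O(\tau)$ since last leaving that patch. It therefore meets $H$ before leaving the ball, at a point
\[
z_H=\tau e_i/2+O(\tau^2)
\]
that does not depend on $b$. In the same way, the backward orbit of $b$ first meets $H$ at a point
\[
\Pi(b)=b-\tau e_i/2+O(\tau^2),
\]
uniformly in $b$. This crossing is transversal, and $X_{g_b}(z)$ is locally Lipschitz in $(z,b)$. Hence $\Pi$ is continuous.

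The map $b\mapsto b+z_H-\Pi(b)=\tau e_i+O(\tau^2)$ sends $\Delta$ into itself. Brouwer's theorem gives $b=\tau e_i+O(\tau^2)$ with $\Pi(b)=z_H$. For this $b$, the orbit of $X_{g_b}$ runs from $0$ to $b$. It is an excursion of size $O(\tau)$ with displacement $(b,f_i(b))=\tau v_i+O(\tau^2)$. It is simple because (E) excludes periodic orbits.
\end{proof}

\subsection*{Step 4: Excursions that adjust}
\begin{Lemma}\label{lem:S}
For every $\eta>0$ there is a nonempty open ball $\mathcal B\subset\R^{N+1}$ such that each $\sigma\in\mathcal B$ is the displacement of a simple boxed excursion $S(\sigma)$ of size at most $\eta$. The curve $S(\sigma)$ can be chosen Borel measurable in $\sigma$.
\end{Lemma}
\begin{proof}
Consider families of simple boxed excursions of size at most $\eta/(N+1)$ whose lifts depend continuously on a real parameter $\xi$ near $0$, and whose displacement $d(\xi)$ is differentiable at $0$. Let $E$ be the span of all the vectors $d'(0)$.

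Suppose first that $E=\R^{N+1}$. Concatenate $N+1$ families with independent derivatives. The total displacement $D(\xi)$, now with $\xi\in\R^{N+1}$, is continuous and has an invertible derivative at $0$. For $\sigma$ near $D(0)$, the map
\[
\xi\mapsto\xi+D'(0)^{-1}(\sigma-D(\xi))
\]
sends a fixed small closed ball into itself. By Brouwer's theorem, $D(\xi)=\sigma$ has a solution in that ball. The lexicographically least solution is a Borel choice, and the lemma follows.

It remains to show that every $\Lambda\perp E$ is zero. Fix $i\ge1$, and let $b(t)$ be the orbit of $X_{f_i}$ with $b(0)=0$. For $(t,s)$ in a small rectangle $(-\bar t,\bar t)\times(0,\bar s)$, form $g_{t,s}$ by patching $f_i$ into
\[
f_0-f_0(b(t))+f_i(b(t))
\]
at $b(t)$ with radius $s$. Thus $g_{t,s}=f_i$ near $b(t)$, while $X_{g_{t,s}}=e_0$ in $B_\delta$ outside the patch.

By (E), the orbit through $b(t)$ enters the patch along a straight segment and leaves it along another. Follow it from height $2s$ below $b(t)$ to height $2s$ above $b(t)$. This is a simple boxed excursion of size $O(s)$. Let $\alpha(t,s)$ and $\omega(t,s)$ be the initial and final points of its lift. By transversality and Lipschitz dependence on parameters, $\omega$ is locally Lipschitz. Also,
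\begin{equation}\label{eq:lim}
\lim_{s\to0}\omega(t,s)=\big(b(t),f_i(b(t))\big).
\end{equation}

Now fix $(t,s)$ and take $(t',s')$ close to it. Both $g_{t,s}$ and $g_{t',s'}$ equal $f_i$ on a neighborhood of the piece of orbit between $b(t)$ and $b(t')$. We can therefore follow $g_{t,s}$ from $\alpha(t,s)$ until $b(t)$, and then follow $g_{t',s'}$ until $\omega(t',s')$. As $(t',s')\to(t,s)$, the spliced curve converges in $C^1$ to the original one. Embeddings of a compact interval form a $C^1$-open set, so the spliced excursion is simple. It is also boxed, and its displacement is $\omega(t',s')-\alpha(t,s)$.

Varying $t'$ or $s'$ gives families of the kind that define $E$. Hence both partial derivatives of $\omega$ lie in $E$ wherever they exist. The locally Lipschitz function $\Lambda^\intercal\omega$ thus has zero gradient almost everywhere, and is constant on the rectangle. By \eqref{eq:lim}, $\Lambda^\intercal(b(t),f_i(b(t)))$ is constant in $t$. Differentiating at $t=0$ gives $\Lambda^\intercal v_i=0$. The vectors $v_i$ span $\R^{N+1}$, so $\Lambda=0$.
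\end{proof}

\subsection*{Step 5: Closing the orbit}
All $O(\tau)$ bounds below depend only on the data fixed in Steps~1 and~2. For small $\tau$, the origin is interior to the convex hull of the displacements $d_i$ of Lemma~\ref{lem:A}. Choose $\eta\in(0,\tau)$ so small that:
\begin{itemize}
\item[(a)] this hull contains the closed $\eta$-ball about $0$;
\item[(b)] the endpoints of each $A_i$ in $\R^N$ are more than $2\eta$ apart;
\item[(c)] the part of $A_i$ within distance $\eta$ of either endpoint lies in the straight segment at that endpoint.
\end{itemize}
Conditions (b) and (c) can be met because $A_i$ is simple. Let $\mathcal B$ be given by Lemma~\ref{lem:S}. By (a), there are positive integers $n_i$, with sum $R$, such that
\[
\bar d:=\frac1R\sum_{i=1}^Mn_id_i\in-\mathcal B .
\]

Take $n_i$ copies of $A_i$, give the $l$th copy the label $l/n_i$, and list all copies in order of their labels as $A^1,\dots,A^R$. An initial part of the list ending at label $a$ contains $an_i$ copies of $A_i$, up to an error of at most one. Since $\sum_in_i(d_i-\bar d)=0$, the partial sums of the vectors $d_i-\bar d$ along the list have norm at most $\sum_i\|d_i-\bar d\|=O(\tau)$.

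Choose $(\sigma_1,\dots,\sigma_R)$ uniformly at random subject to
\[
\sigma_l\in\mathcal B,\qquad\|\sigma_l+\bar d\|<\frac\tau R,\qquad\sum_{l=1}^R\sigma_l=-R\bar d .
\]
These conditions define a nonempty, bounded, relatively open subset of an affine space. Form the excursion
\begin{equation}\label{eq:loop}
A^1\,S(\sigma_1)\,A^2\,S(\sigma_2)\cdots A^R\,S(\sigma_R).
\end{equation}
It has displacement zero and size $O(\tau)$. We check that its closed curve $\Gamma\subset\R^N$ is almost surely simple.

Each piece is simple. Two cyclically adjacent pieces meet only at their junction, by (c) and because the $S$-piece is boxed. Two $S$-pieces with a single $A$-piece between them are disjoint by (b).

For any other pair, each of the two portions of the cycle between them contains a further $S$-piece, say $S(\sigma_l)$ and $S(\sigma_{l'})$. Condition on all variables except $\sigma_l$ and $\sigma_{l'}$. The shapes of the two pieces in the pair are then fixed. Their relative position is a fixed vector plus or minus the $\R^N$-component of $\sigma_l$, which has a density. They meet only if this relative position lies in the difference set of two $C^1$ curves. That set is null because $N\ge3$. As there are finitely many pairs, we can fix a choice for which $\Gamma$ is simple.

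The functions attached to the subarcs of \eqref{eq:loop} agree near all junctions. This includes the closing junction, where both are affine with gradient $\ell_0$ and have the same value. Since $\Gamma$ is simple, they define a single smooth function $f$ on a sufficiently thin neighborhood of $\Gamma$. The curve $\Gamma$ is a periodic orbit of $X_f$ with Lipschitz velocity, and $\beta(\nabla f)>\gamma$ on it.

Translate the lift so that it starts at the origin. Then $\Gamma\subset B_r$ and $|f|\le r$ on $\Gamma$, with $r=O(\tau)$. Since $\gamma$ does not depend on $\tau$, we can choose $\tau$ so small that $\gamma^2/(676\,r)\ge\mu$. Lemma~\ref{lem:ext} gives $F\in\mathcal F_\mu$ equal to $f$ near $\Gamma$. Thus $\Gamma$ is a periodic orbit of $X_F$ on which $\beta(\nabla F)>0$. This contradicts (E) and proves the theorem. \hfill$\blacksquare$

\end{document}
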